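\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{bm}
\DeclareMathOperator{\tr}{tr}
\newcommand{\hk}{\mathrm{hk}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\F}{\mathsf{F}}

\begin{document}

\title{A Short Derivation of the Oscillatory Mode Decomposition of Thermodynamic Dissipation in Gaussian Linear Langevin Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stochastic thermodynamics relates the oscillations of a noisy system to its dissipation. For a linear Langevin system with an invertible noise matrix and a Gaussian probability density, Sekizawa, Ito, and Oizumi showed that the housekeeping entropy production rate is a sum over oscillatory modes, each contributing its squared angular frequency times its normalized intensity. Their derivation expands the dissipation over pairs of modes and then eliminates the cross terms. Here, we give a shorter derivation in which no cross terms arise. We write the covariance matrix as a sum of rank-one matrices, one for each eigenvector of the housekeeping drift. Because every mean square of a linear fluctuation is linear in the covariance matrix, a single identity then gives both the dissipation and the intensities. The argument starts from the definition of the housekeeping velocity, does not assume a steady state, proves that the housekeeping drift is diagonalizable, and treats simple and degenerate eigenvalues together.
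\end{abstract}

\maketitle

\section{Introduction}

Many nonequilibrium systems, from driven elastic networks to the brain, sustain oscillations in the presence of noise. The entropy production rate of stochastic thermodynamics~\cite{Seifert} measures the total cost of such motion. Sekizawa, Ito, and Oizumi~\cite{SIO} determined how this cost is shared among the oscillations of a Gaussian linear Langevin system. They showed that the housekeeping entropy production rate is a sum of nonnegative terms, each the product of the squared angular frequency and the normalized intensity of one mode.

Several related results are known. In the steady state, Mura, Gradziuk, and Broedersz expressed the entropy production rate through squared cycling frequencies, first in two dimensions~\cite{Mura} and then in general, using coordinates in which the covariance matrix is the identity~\cite{Gradziuk}. Nagayama, Kolchinsky, and Ito~\cite{NKI} used such coordinates to obtain a different steady-state decomposition, and noted that the modes of Ref.~\cite{SIO} are then those of the antisymmetric part of the drift. The result of Ref.~\cite{SIO} has also been extended to nonlinear forces by means of Koopman modes, and it can be recovered from that extension~\cite{Koopman}.

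However, the derivations in Refs.~\cite{SIO,Koopman} expand the \emph{state} in modes. Since dissipation is quadratic in the state, they must then show that different modes are uncorrelated, and a degenerate spectrum calls for a separate formula. In this paper, we expand the \emph{covariance matrix}, in which dissipation is linear. We show that the housekeeping drift has eigenvectors $\bm v_1,\dots,\bm v_d$ for which the covariance matrix equals $\sum_k\bm v_k\bm v_k^*$. The Gaussian average of a squared linear fluctuation thereby becomes a sum over these $d$ vectors, on each of which the drift acts as a scalar.

The derivation has three steps. We obtain the housekeeping drift by one orthogonal projection (Sec.~\ref{sec:gauss}), construct the vectors $\bm v_k$ (Sec.~\ref{sec:modes}), and read off the decomposition (Sec.~\ref{sec:main}). No intermediate result of Ref.~\cite{SIO} is assumed. We then give two examples and compare the derivation with earlier ones.

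\section{Background}

\subsection{Linear Langevin equation}

We follow the setup of Ref.~\cite{SIO}. The state $\bm x_t\in\mathbb R^d$ obeys
\begin{align}
d\bm x_t=D_t(A_t\bm x_t+\bm b_t)\,dt+\sqrt2\,G_t\,d\bm B_t,
\label{eq:langevin}
\end{align}
where $A_t$ and $G_t$ are real $d\times d$ matrices, $G_t$ is invertible, $D_t=G_tG_t^\top$, $\bm b_t\in\mathbb R^d$, and $\bm B_t$ is a standard Brownian motion. Everything below concerns one fixed time $t$, and we drop this subscript.

We assume that the probability density $p$ at this time is Gaussian, with mean $\bm\mu$ and positive definite covariance matrix $\Sigma$. It need not be stationary. We write $\bm z=\bm x-\bm\mu$ and denote the average over $p$ by $\langle\cdots\rangle$. The symbols $^*$ and $\|\cdot\|$ denote the conjugate transpose and the Euclidean norm.

The Fokker--Planck equation reads $\partial_tp=-\nabla\cdot(p\bm\nu)$, with the local mean velocity $\bm\nu=D(A\bm x+\bm b-\nabla\ln p)$. Since $\nabla\ln p=-\Sigma^{-1}\bm z$, we have
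\begin{align}
\bm\nu=D\left[(A+\Sigma^{-1})\bm z+A\bm\mu+\bm b\right].
\label{eq:nu}
\end{align}

\subsection{Housekeeping entropy production rate}

The geometric decomposition~\cite{MN,DSI1,DSI2} splits the velocity into a gradient part and a part that leaves $p$ unchanged:
\begin{align}
\bm\nu=D\nabla\phi+\bm\nu^\hk,\qquad \nabla\cdot(p\bm\nu^\hk)=0.
\label{eq:split}
\end{align}
Here, $\phi$ is twice continuously differentiable and $\langle\|\nabla\phi\|^2\rangle<\infty$. It is standard that these conditions determine $\bm\nu^\hk$ uniquely; Appendix~\ref{app:unique} gives a proof for completeness. The housekeeping entropy production rate is defined by
\begin{align}
\sigma^\hk=\langle(\bm\nu^\hk)^\top D^{-1}\bm\nu^\hk\rangle
=\langle\|G^{-1}\bm\nu^\hk\|^2\rangle .
\label{eq:sigma}
\end{align}
In a steady state, $\bm\nu^\hk=\bm\nu$ and $\sigma^\hk$ is the total entropy production rate.

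\section{Housekeeping velocity in Gaussian processes}
\label{sec:gauss}

We first find $\bm\nu^\hk$. Because $D$ and $\Sigma$ are positive definite, $\tr(X^\top DY\Sigma)$ is an inner product of real $d\times d$ matrices $X$ and $Y$. Let $A^\ex$ be the orthogonal projection of $A$ onto the symmetric matrices for this inner product, and set
\begin{align}
A^\hk=A-A^\ex,\qquad M=DA^\hk .
\end{align}
Orthogonality says that $\tr(SM\Sigma)=0$ for every symmetric $S$. Thus $M\Sigma$ is antisymmetric, and so is
\begin{align}
K=\Sigma^{-1/2}(M\Sigma)\Sigma^{-1/2}=\Sigma^{-1/2}M\Sigma^{1/2}.
\label{eq:K}
\end{align}

The field $M\bm z$ meets both conditions in Eq.~\eqref{eq:split}. First, by Eq.~\eqref{eq:nu}, $D^{-1}(\bm\nu-M\bm z)$ is an affine field with the symmetric matrix $A^\ex+\Sigma^{-1}$, so it is the gradient of a quadratic polynomial. Second, with $\bm y=\Sigma^{-1/2}\bm z$,
\begin{align}
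\nabla\cdot(pM\bm z)&=p\,(\tr M-\bm z^\top\Sigma^{-1}M\bm z)\nonumber\\
&=p\,(\tr K-\bm y^\top K\bm y)=0 .
\end{align}
Hence
\begin{align}
\bm\nu^\hk=M\bm z .
\label{eq:nuhk}
\end{align}
We call $M$ the housekeeping drift. As the coefficient of $\bm x$ in $\bm\nu^\hk$, it is the matrix $D_tA_t^\hk$ of Ref.~\cite{SIO}.

\section{Oscillatory mode decomposition of the covariance matrix}
\label{sec:modes}

We next construct the modes. Since $K^*=-K$, there is an orthonormal basis $\bm u_1,\dots,\bm u_d$ of $\mathbb C^d$ such that $K\bm u_k=2\pi\ii\chi_k\bm u_k$ with real $\chi_k$. This is the usual spectral theorem: a unit eigenvector $\bm u$ has the imaginary eigenvalue $\bm u^*K\bm u$, and $K$ preserves its orthogonal complement because $\bm u^*K\bm w=-(K\bm u)^*\bm w$, so induction on the dimension applies.

Put $\bm v_k=\Sigma^{1/2}\bm u_k$. From $M\Sigma^{1/2}=\Sigma^{1/2}K$ and $\sum_k\bm u_k\bm u_k^*=I$, we obtain
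\begin{align}
M\bm v_k=2\pi\ii\chi_k\bm v_k,\qquad
\Sigma=\sum_{k=1}^d\bm v_k\bm v_k^* .
\label{eq:key}
\end{align}
The $\bm v_k$ form a basis, so $M$ is diagonalizable.

For each distinct value $\chi$ among the $\chi_k$, let $\F_\chi$ be the projection onto the eigenspace of $M$ with eigenvalue $2\pi\ii\chi$, along the other eigenspaces. It fixes $\bm v_k$ if $\chi_k=\chi$ and annihilates it otherwise. The virtual dynamics $d\bm x_s/ds=\bm\nu^\hk(\bm x_s)$ is solved by $\bm z_s=\sum_\chi e^{2\pi\ii\chi s}\F_\chi\bm z_0$, so $\F_\chi\bm z$ is the oscillatory mode of frequency $\chi$. As in Ref.~\cite{SIO}, its normalized intensity is
\begin{align}
J_\chi&=\langle\|G^{-1}\F_\chi\bm z\|^2\rangle
=\tr\left[G^{-1}\F_\chi\Sigma\F_\chi^*(G^{-1})^\top\right].
\label{eq:J}
\end{align}
This is also the squared Hilbert--Schmidt norm of $G^{-1}\F_\chi\Sigma^{1/2}$.

\section{Mode decomposition of the housekeeping entropy production rate}
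\label{sec:main}

\subsection{Main result}

\textbf{Theorem} (Sekizawa, Ito, and Oizumi~\cite{SIO}). \emph{Consider Eq.~\eqref{eq:langevin} at a time when $G$ is invertible and $p$ is Gaussian with positive definite covariance matrix $\Sigma$. Then $\bm\nu^\hk=M\bm z$, where $M=\sum_\chi2\pi\ii\chi\F_\chi$ with distinct real frequencies $\chi$, and}
\begin{align}
\sigma^\hk=(2\pi)^2\sum_\chi\chi^2J_\chi,\qquad J_\chi>0 .
\label{eq:main}
\end{align}
\emph{If $D$ is diagonal, this splits further into nonnegative contributions of the elements of $\bm x$:}
\begin{align}
\sigma^\hk=(2\pi)^2\sum_\chi\chi^2\sum_{i=1}^d(D^{-1})_{ii}(\F_\chi\Sigma\F_\chi^*)_{ii}.
\label{eq:diag}
\end{align}

For a simple spectrum, these are Eqs.~(49) and (50) in the arXiv version of Ref.~\cite{SIO}. For a degenerate spectrum, Eq.~\eqref{eq:main} is the generalization at the end of its Sec.~V\,B.

\subsection{Derivation of the main result}

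The statements about $M$ are Eqs.~\eqref{eq:nuhk} and \eqref{eq:key}. For any complex matrix $Y$ with $d$ columns, Eq.~\eqref{eq:key} gives
\begin{align}
\langle\|Y\bm z\|^2\rangle=\tr(Y\Sigma Y^*)=\sum_{k=1}^d\|Y\bm v_k\|^2 .
\label{eq:rule}
\end{align}
Taking $Y=G^{-1}M$ and then $Y=G^{-1}\F_\chi$, we find
\begin{align}
\sigma^\hk&=\sum_{k=1}^d(2\pi\chi_k)^2\|G^{-1}\bm v_k\|^2,
\label{eq:single}\\
J_\chi&=\sum_{k:\,\chi_k=\chi}\|G^{-1}\bm v_k\|^2>0 .
\label{eq:Jv}
\end{align}
Together, these are Eq.~\eqref{eq:main}. Equation~\eqref{eq:diag} follows by writing out the trace $J_\chi=\tr(D^{-1}\F_\chi\Sigma\F_\chi^*)$, and its terms are nonnegative because $\F_\chi\Sigma\F_\chi^*$ is positive semidefinite. This completes the proof.

\subsection{Interpretation of the derivation}

Equation~\eqref{eq:rule} says that, for the purpose of computing mean squares, the Gaussian fluctuation may be replaced by a vector drawn uniformly from $\sqrt d\,\bm v_1,\dots,\sqrt d\,\bm v_d$. Each such vector excites only one mode, which is why no cross terms appear. The relation $\F_\chi\Sigma\F_{\chi'}^*=0$ for $\chi\ne\chi'$, which is the central step in Ref.~\cite{SIO}, follows from Eq.~\eqref{eq:key} but is not used.

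The intensity of a simple eigenvalue can also be computed without its projection matrix. Since $\bm v_k^*\Sigma^{-1}\bm v_k=1$, Eq.~\eqref{eq:Jv} gives
\begin{align}
J_\chi=\frac{\bm w^*D^{-1}\bm w}{\bm w^*\Sigma^{-1}\bm w}
\end{align}
for any eigenvector $\bm w$ belonging to that eigenvalue.

\section{Examples}

We illustrate the derivation with two examples, which are not needed for the proof. In both, $a$ is a nonzero real number and
\begin{align}
R=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\end{align}

\subsection{Example 1: A rotating particle in a non-steady state}

The first example of Ref.~\cite{SIO} has $D=TI$, $DA=-k_{\rm s}I+aR$, and arbitrary $\Sigma$. Since $M\Sigma$ is antisymmetric, $M=qR\Sigma^{-1}$ for a real number $q$. The antisymmetric part of $R\Sigma^{-1}$ is $\frac12\tr(\Sigma^{-1})R$, and $DA-M=TA^\ex$ is symmetric. Thus $q=2a/\tr(\Sigma^{-1})=2a\det\Sigma/\tr\Sigma$. Both modes have $(2\pi\chi_k)^2=\det M=q^2/\det\Sigma$, and Eq.~\eqref{eq:rule} gives $\sum_k\|G^{-1}\bm v_k\|^2=\tr\Sigma/T$. Equation~\eqref{eq:single} therefore yields
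\begin{align}
\sigma^\hk=\frac{4a^2}{T}\frac{\det\Sigma}{\tr\Sigma}.
\end{align}
This agrees with Ref.~\cite{SIO}, and no eigenvector or projection matrix had to be computed.

\subsection{Example 2: Two identical particles with a degenerate spectrum}

Take two uncoupled copies of this particle in the steady state, with $k_{\rm s}=T=1$ and $G=I$. Then $\Sigma=I$, $M=a\,\mathrm{diag}(R,R)$, and $\sigma^\hk=4a^2$. The $\bm v_k$ are orthonormal, and each contributes $a^2$ to Eq.~\eqref{eq:single}.

Let $\bm v_1,\bm v_2$ belong to the eigenvalue $\ii a$, and replace $\bm v_2$ by the eigenvector $\bm v_2+c\bm v_1$ with real $c\ne0$. The first two rank-one projections of the new eigenbasis are $\bm v_1(\bm v_1-c\bm v_2)^*$ and $(\bm v_2+c\bm v_1)\bm v_2^*$. Each has intensity $1+c^2$, so summing over the four eigenvectors would give the wrong value $(4+2c^2)a^2$. A sum over an arbitrary eigenbasis can thus fail for a degenerate spectrum. The choice in Eq.~\eqref{eq:key} is what makes Eq.~\eqref{eq:single} valid for every spectrum.

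\section{Discussion}

We derived the decomposition of Ref.~\cite{SIO}, including its non-steady, degenerate, and elementwise forms, from the expansion $\Sigma=\sum_k\bm v_k\bm v_k^*$. We close by describing what has been simplified and where the ingredients come from.

\subsection{Comparison with earlier derivations}

The derivation in Ref.~\cite{SIO} first argues that the excess velocity is linear, derives evolution equations for the mean and the covariance matrix, and subtracts two versions of them to constrain $M$. It then takes an eigendecomposition of $M$, shows that the eigenvalues are imaginary, and expands a trace formula for $\sigma^\hk$ as a double sum. A second use of the constraint, multiplied on both sides by projection matrices, removes the cross terms. Finally, the sum is regrouped for degenerate eigenvalues.

Here, the projection in Sec.~\ref{sec:gauss} replaces the moment equations and also proves the linearity. Equations~\eqref{eq:key} and \eqref{eq:rule} replace all the later steps and also prove that the eigendecomposition exists.

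The route through Ref.~\cite{Koopman} uses the skew-adjointness of the Koopman generator on $L^2(p)$ and an expansion in its eigenfunctions, which must then be translated back into the matrices $\F_\chi$. That approach has the advantage of applying to nonlinear forces, about which we make no claim. For the linear theorem, the present argument needs only $d\times d$ matrices.

\subsection{Origin of the ingredients}

The view of the geometric decomposition as an orthogonal projection, and its treatment for Gaussian processes, appear in the work of Dechant, Sasa, and Ito~\cite{DSI1,DSI2}. Section~\ref{sec:gauss} carries out that projection within a space of matrices. The matrix $K$ already appears in Ref.~\cite{SIO}, where only its eigenvalues are used.

The closest antecedent of Sec.~\ref{sec:modes} is the use of coordinates with identity covariance in Refs.~\cite{Mura,Gradziuk,NKI}. In the steady state, Eq.~\eqref{eq:single} is a complex form of the cycling-frequency formula of Ref.~\cite{Gradziuk}, whose weights are diagonal elements of $D^{-1}$ in suitable coordinates. To pass from that formula to the theorem, one must still treat non-steady states and identify the weights with the intensities $J_\chi$. Our contribution is to organize the proof around Eq.~\eqref{eq:rule}, which gives the sum and this identification at once for any Gaussian density.

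\appendix

\section{Uniqueness of the housekeeping velocity}
\label{app:unique}

We verify by a standard cutoff argument that Eq.~\eqref{eq:split} defines $\bm\nu^\hk$ unambiguously. Let $\psi$ be the difference of two admissible potentials. Then $\nabla\cdot(pD\nabla\psi)=0$ and $\langle\|\nabla\psi\|^2\rangle<\infty$. Choose a smooth, compactly supported function $\eta\ge0$ with $\eta(\bm0)=1$, and put $\eta_r(\bm x)=\eta(\bm x/r)$. Multiplying the equation by $\eta_r\arctan\psi$ and integrating by parts gives
\begin{align}
\left\langle\eta_r\frac{\|G^\top\nabla\psi\|^2}{1+\psi^2}\right\rangle
&=-\left\langle(\arctan\psi)(\nabla\eta_r)^\top D\nabla\psi\right\rangle\nonumber\\
&\le\frac{\pi}{2r}\left(\sup\|\nabla\eta\|\right)\langle\|D\nabla\psi\|\rangle .
\end{align}
As $r\to\infty$, Fatou's lemma yields $\langle\|G^\top\nabla\psi\|^2/(1+\psi^2)\rangle=0$. Since $p>0$ and $G$ is invertible, $\nabla\psi=\bm0$, and the two potentials give the same $\bm\nu^\hk$.

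\end{document}
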